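# Corruption-Tolerant Reinforcement Learning from a Fully Corrupted Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted reinforcement learning from a single trajectory in which each record (state, action and reward) is replaced by arbitrary values with probability $\varepsilon$. Let $H=1/(1-\gamma)$ be the horizon and $\lambda_{\min}$ the smallest state-action visitation probability. With independently sampled transitions, a corruption rate of order $\lambda_{\min}/H$ already makes learning impossible. We prove that a trajectory tolerates far more. First, a polynomial-time algorithm learns $Q^*$ and a near-optimal policy below a corruption threshold that depends on neither the horizon nor the mixing time. Second, we determine the unavoidable loss up to logarithmic factors. For bounded rewards it is of order $\varepsilon H(1+L^*)/\mu_{\min}$, where $L^*$ is the largest expected one-step change of the optimal value and $\mu_{\min}$ is the smallest action probability. Coverage of the state space enters this loss only through a logarithm. Under bounded concentrability and fixed $\mu_{\min}$, the optimal loss is $\widetilde\Theta(\varepsilon H^{3/2})$.

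## 1. Introduction

A reinforcement learning (RL) agent knows its environment only through a record of where the system was, what was done, and what reward followed. Faulty sensors, logging errors and deliberate poisoning can affect all three. Errors in the recorded states are especially dangerous. A false reward distorts one term of a long sum, whereas a false transition changes the predicted value of everything that follows it.

Maity and Mitra [1] analyzed $Q$-learning from a single trajectory with heavy-tailed, Huber-contaminated rewards, and left corruption of the full feedback stream open. Their follow-up [2] also corrupts the next state, at a cost of order $\varepsilon H^2$. It keeps the current state and action clean and analyzes independent samples. On a trajectory, however, each next state is the following current state, so a corrupted state damages both the outcome of one transition and the label of another. We study this problem and ask: (i) *Must the tolerable corruption rate shrink with the horizon and with the coverage of the data?* (ii) *Which property of the environment determines the unavoidable error?*

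• **A Horizon-Free Threshold.** In Section 3, we give a polynomial-time algorithm whose corruption error is $H$ times a function of $\varepsilon$ and $\lambda_{\min}$ alone (Theorem 1). A fixed corruption rate is therefore tolerable for arbitrarily long horizons and arbitrarily slow mixing.

• **A Separation from Independent Samples.** No such guarantee is possible with independent transitions, or if the adversary chooses the corrupted times. In both cases, $\varepsilon=O(\lambda_{\min}/H)$ forces a loss of order $H$ (Theorem 2).

• **Matching Upper and Lower Bounds.** Theorems 3 and 4 show that the unavoidable loss on a trajectory is, up to logarithms and the trivial cap of order $H$,
$$H\left(\sqrt{\frac{\varepsilon}{\mu_{\min}}}+\frac{\varepsilon(1+L^*)}{\mu_{\min}}\right).$$
The first term comes from heavy tails and disappears for bounded rewards. Thus, although the adversary may report any state, its effect is governed by how much the value changes in one true step. With bounded rewards, bounded concentrability and fixed $\mu_{\min}$, the loss is $\widetilde\Theta(\varepsilon H^{3/2})$, whatever the number of states. The estimator attaining these bounds is not computationally efficient.

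• **Proof Techniques.** We use a local-time inequality for optimal value functions. We also reweight short windows of data so that they represent any target policy, while each single record changes the weight only by a controlled factor.

**Summary.** Temporal correlation is usually treated as an obstacle and removed by subsampling. When states are corrupted, it supplies the redundancy that makes learning possible.

**Related Work.** The closest works are [1, 2]. Both assume correct state-action labels, so their models differ from ours. Corruption-robust offline RL [3, 4] lets the adversary choose which data to alter, and its errors grow polynomially with dimension or coverage. In corruption-robust online RL [5], the adversary alters the rewards and dynamics, but the learner sees the true state. Amortila, Cao and Krishnamurthy [6] prevent coverage from amplifying misspecification error when the covariates are clean.

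Section 4 builds on marginalized importance sampling [7], its pessimistic form [8], and its combination with per-step ratios [9]. Our envelopes adapt the smoothing idea behind smooth sensitivity [10]. The last part of Lemma 1 is related to the total-variance argument of [11]. The lower bounds use the standard two-point method for contamination [12]. To our knowledge, the gains in horizon and coverage proved here are new.

## 2. Background and Problem Formulation

Consider a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with $\gamma\in[1/2,1)$, and write $x=(s,a)$. Given the states and actions, rewards are independent, with laws depending on the current pair and means $R(x)$. We scale them so that $\mathbb E[r^2\mid x]\le1$, and assume no higher moments. All values then lie in $[-H,H]$. We denote deterministic stationary policies by $\nu$, their values by $V^\nu,Q^\nu$, and the optimal values by $V^*,Q^*$.

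Data are generated by a behavior policy $\mu$ with $\mu_{\min}=\min_{s,a}\mu(a|s)>0$.

**Assumption 1.** The state chain under $\mu$ is irreducible and aperiodic, and starts from its stationary distribution $\pi$.

Let $\bar\tau\ge1$ be its mixing time at total variation distance $1/4$. Put $\lambda(s,a)=\pi(s)\mu(a|s)$ and $\lambda_{\min}=\min_x\lambda(x)$.

**Fully Corrupted Trajectory Model.** Let $B_0,\dots,B_{T-1}$ be i.i.d. Bernoulli variables with mean $\varepsilon\in(0,1/2)$, independent of the true trajectory. The learner sees records $(\tilde s_t,\tilde a_t,\tilde r_t)$ satisfying
$$(\tilde s_t,\tilde a_t,\tilde r_t)=(s_t,a_t,r_t)\quad\text{whenever }B_t=0. \tag{1}$$
The other records are chosen by an adversary who knows the MDP, all the $B_t$, and the entire trajectory, including its future. The learner does not see the $B_t$. Since the adversary may leave records unchanged, $\varepsilon$ can be any upper bound on the corruption rate.

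**Problem 1.** From the records (1), estimate $Q^*$ and find a policy $\hat\nu$ with small
$$\mathrm{Loss}(\hat\nu)=\sum_s\pi(s)\big(V^*(s)-V^{\hat\nu}(s)\big).$$

Two further quantities appear in our results. The *one-step variation* is
$$L^*=\max_{s,a}\ \mathbb E_{s'\sim P(\cdot|s,a)}\,|V^*(s')-V^*(s)|.$$
It can be $O(1)$ even when rare transitions change the value by $H$. A *concentrability bound* is a number $C$ such that every stationary randomized policy, started from $\pi$, has state distribution at most $C\pi$ at all times. One can always take $C=1/\min_s\pi(s)$.

**Challenges.** A transition of probability $1/H$ can decide which policy is optimal, and the adversary can fabricate it much more often than it truly occurs. The adversary can also attach all its false labels to one rare state, where they may outnumber the true visits. Robust estimation applied separately to each pair overcomes neither attack.

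Throughout, $\lesssim$ hides universal constants, and $[r]_\Lambda$ denotes clipping to $[-\Lambda,\Lambda]$.

## 3. Robust Learning with a Horizon-Free Threshold

Our first algorithm has two components.

• **Idea 1: Corroboration.** A true visit to a state is usually accompanied by other visits, both earlier and later. The adversary cannot sustain such a pattern without help from true visits. Set $N=\lceil24\lambda_{\min}^{-1}\log(4T/\delta)\rceil$ and define the forward score
$$\chi_t^+=\operatorname{clip}_{[0,1]}\left(\frac4{\lambda_{\min}}\min_{1\le n\le N}\frac{\#\{0\le j<n:s_{t+j}=s_t\}}{n}-1\right).$$
Define the backward score $\chi_t^-$ with $s_{t-j}$ in place of $s_{t+j}$. Let $\tilde\chi_t^\pm$ be the same scores computed from the observed states. We weight each transition by the backward score of its origin and the forward score of its destination.

• **Idea 2: Debiasing.** Weighting by the past does not bias a Markov transition, but weighting by the future does. That bias is a factor depending only on the destination. It can therefore be estimated from all visits to the destination, however rare the transition itself is.

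Put
$$\kappa=\frac{|\mathcal S|\,(\bar\tau+1/\lambda_{\min})\log^2(4|\mathcal S||\mathcal A|T/\delta)}{T},\qquad \Lambda=\sqrt{\frac{\lambda_{\min}}{\varepsilon+\kappa}}.$$

> **Algorithm 1 (Corroborated-Q).** Use the times whose windows fit inside the trajectory. Undefined estimates take arbitrary admissible values.
>
> 1. Let $\hat p(s)$ be the larger of $1/2$ and the average of $\tilde\chi_t^+$ over times with $\tilde s_t=s$.
> 2. Give time $t$ the weight $\tilde\chi_t^-\tilde\chi_{t+1}^+/\hat p(\tilde s_{t+1})$. Let $\hat P(\cdot|x)$ be the weighted empirical law of $\tilde s_{t+1}$ over times with $\tilde x_t=x$.
> 3. Let $\hat R(x)$ be the unweighted average of $[\tilde r_t]_\Lambda$ over those times, clipped to $[-1,1]$.
> 4. Return the optimal action-value function $\hat Q$ and an optimal policy $\hat\nu$ of $(\hat P,\hat R,\gamma)$.

The algorithm takes $O(TN)$ operations in addition to forming and solving one tabular MDP.

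### 3.1 Main Results for Corroborated-Q

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$,*
$$\|\hat Q-Q^*\|_\infty+\|V^{\hat\nu}-V^*\|_\infty\ \lesssim\ \frac{H^{3/2}\sqrt\kappa}{\lambda_{\min}}+H\left(\sqrt{\frac{\varepsilon}{\lambda_{\min}}}+\frac{\varepsilon\log(1/\varepsilon)}{\lambda_{\min}^2}\right).$$
*If the true rewards lie in $[-1,1]$, taking $\Lambda=1$ removes the term $\sqrt{\varepsilon/\lambda_{\min}}$.*

**Discussion of Theorem 1.** The first term decays as $\widetilde O(T^{-1/2})$. Relative to the scale $H$ of the values, the second has no dependence on $H$ or $\bar\tau$, even through a logarithm. For comparison, the corruption term of [1] is $H\sqrt\varepsilon/\lambda_{\min}$ when only rewards are corrupted. Whenever that term is below $H$, ours is no larger up to a factor $O(\log(1/\varepsilon))$. For bounded rewards, Algorithm 1 needs no knowledge of $\varepsilon$, $\bar\tau$ or $\mu$.

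Both the trajectory and the randomness of the corrupted times are essential. Say that two MDPs *force loss $z$* if, for every $T$, every learner has loss at least $z$ with probability at least $1/2$ on one of them.

**Theorem 2 (Separation).** *For every integer $1\le j\le H$, there are two MDPs with $j+2$ states, four uniformly sampled actions, rewards in $[0,1]$, $L^*\le j$ and $\lambda_{\min}\ge4^{-j}/20$ that force loss $H/40$ at $\varepsilon=4^{-j}/H$ in each of these models:*

*(i) independent stationary tuples $(s,a,r,s')$, each replaced with probability $\varepsilon$;*

*(ii) a single trajectory in which the adversary chooses which records to alter, and alters at most an $\varepsilon$ fraction in expectation.*

**Fundamental Lower Bound.** Some error remains unavoidable in model (1).

**Theorem 3 (Lower Bound).** *Let $0<\mu_0\le1/4$ and $1\le L\le H$. In model (1), with known behavior policy, there are pairs of MDPs that force the following losses, up to universal constants:*

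*(a) $H\min\{1,\varepsilon L/\mu_0\}$, with rewards in $[0,1]$, $\mu_{\min}=\mu_0$, $L^*\le L$ and $\lambda_{\min}\ge\mu_0/(5L)$;*

*(b) $H\min\{1,\sqrt{\varepsilon/\mu_0}\}$, with one state and $\mu_{\min}=\mu_0$;*

*(c) $H\min\{1,\varepsilon\sqrt H\}$, with rewards in $[-1,1]$, $\mu_{\min}=1/2$ and $C=2$.*

**Main Takeaway.** The horizon dependence of the corruption term in Theorem 1 is optimal. Section 4 matches all three lower bounds up to logarithms.

**Proof Sketch of Theorem 1.** A false state with a positive score must truly occur nearby in time. Its effect is therefore limited by how far the value moves in a few true steps. The next lemma controls this movement. Write $\mathcal Df(s,a)=Pf(s,a)-f(s)$ and
$$\mathcal V=\Big\{V:\ \|V\|_\infty\le H,\ \sum_x\lambda(x)|\mathcal DV(x)|\le4\Big\}.$$

**Lemma 1.** *We have $V^*\in\mathcal V$. Every $V\in\mathcal V$ satisfies:*

*(a) $\sum_x\lambda(x)\big(\mathcal D|V-v|\big)_+(x)\le4$ for every real $v$;*

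*(b) $\mathbb E\big[|V(s_{t+1})-V(s_t)|\mid x_t=x\big]\le4/\lambda(x)$;*

*(c) $\mathbb E\big(V(s_{t+1})-V(s_t)\big)^2\le8H$.*

In particular, $L^*\le\min\{2H,4/\lambda_{\min}\}$ in every MDP. Lemma 1 and Theorem 1 are proved in Appendix B, and Theorems 2 and 3 in Appendix C.

## 4. Robust Learning with Near-Optimal Error

We now allow $\varepsilon\gg\lambda_{\min}$, so that almost all recorded visits to an important state may be false. We assume that $\mu$, $\varepsilon$ and a bound $C$ are known. Fix $b\ge2$ and set
$$h=\lceil\log_b2H\rceil,\quad k=3h+1,\quad \ell=\lceil\log_bC\rceil,\quad n=\ell+k+1,$$
$$K=b(k+2)/\mu_{\min},\qquad \eta=6nK\varepsilon,\qquad\Lambda=\eta^{-1/2}.$$
We use windows of $n$ consecutive records, indexed by $-\ell,\dots,k$. For a function of a window, $\widetilde{\mathbb E}$ denotes its average over the observed trajectory, and $\mathbb E$ its mean on clean data. Fix a candidate policy $\nu$.

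• **Idea 1: Gradual Reweighting.** Weighting a rare state by its density ratio would amplify false labels. We instead spread the weight over the preceding records. A *tilt* consists of functions $v_{-\ell},\dots,v_{-1}:\mathcal S\times\mathcal A\to[1/2,b/\mu_{\min}]$ and $u:\mathcal S\to[0,1]$. Define
$$w=\prod_{j<0}v_j(x_j),\qquad\rho_j=\frac{\mathbf 1\{a_j=\nu(s_j)\}}{\mu(a_j|s_j)},\qquad\rho=\prod_{j=0}^k\rho_j.$$
The factor $wu(s_0)$ sets the distribution of $s_0$. The factor $\rho$ makes the rest of the window follow $\nu$.

• **Idea 2: Delayed Reading.** Given $z_0,\dots,z_{3h}\in[-H,H]$, let $\bar z$ be the median of $z_0,\dots,z_{2h}$. Let $i\ge0$ be the first index with
$$|z_{2h+i}-\bar z|\le b^i,$$
and put $F(z)=z_{2h+i}$. Such an $i\le h$ always exists. A large departure from the median is thus accepted only if it persists. The value is read at a stopping time, which lets us control its mean.

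A *test* is a pair of functions $V:\mathcal S\to\mathbb Z\cap[-H,H]$ and $g:\mathcal S\to[-2k,2k]$. For $j\in\{0,1\}$, let
$$F_j=F\big(V(s_j),\dots,V(s_{j+3h})\big),\qquad\Phi_j=F_j+g(s_j).$$
The balance statistic
$$\Psi=\rho\,\big[wu(s_0)(\gamma\Phi_1-\Phi_0)+(1-\gamma)\Phi_0\big]$$
has clean mean zero when the tilt produces the discounted occupancy of $\nu$. To set its tolerance, define
$$\Omega=\min_{s'_0,\dots,s'_k}b^{\#\{j:s'_j\ne s_j\}}\Big(1+\max_jV(s'_j)-\min_jV(s'_j)\Big),$$
$$\Xi_0=(w+1)\prod_{j=0}^k\Big(\rho_j+\frac1{k+1}\Big),\qquad\Xi=\Xi_0\,(3b\Omega+5k).$$

> **Algorithm 2.** Call a tilt *admissible for $\nu$* if $\widetilde{\mathbb E}\,\Xi_0\le21$ and $|\widetilde{\mathbb E}\Psi|\le2\eta\,\widetilde{\mathbb E}\,\Xi$ for every test. Let $\hat J(\nu)$ be the infimum of $\widetilde{\mathbb E}\big[wu(s_0)\rho\,[r_0]_\Lambda\big]$ over admissible tilts, or $-\infty$ if there are none. Return $\hat\nu\in\arg\max_\nu\hat J(\nu)$.

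**Theorem 4.** *Suppose Assumption 1 holds and, for a sufficiently large universal constant $c$,*
$$T\ge c\,\bar\tau|\mathcal S||\mathcal A|\,(b/\mu_{\min})^{2n}\,\varepsilon^{-2}\log^2(3CHT/\delta). \tag{2}$$
*Put $C'=C(b/\mu_{\min})^\ell/\mu_{\min}$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Loss}(\hat\nu)\ \lesssim\ H\sqrt\eta+H\eta\,bk\Big(1+\min\big\{L^*,\sqrt{C'H}\big\}\Big).$$
*If the true rewards lie in $[-1,1]$, taking $\Lambda=1$ removes the first term.*

**Main Takeaway.** With $b=2$ and bounded rewards,
$$\mathrm{Loss}(\hat\nu)\lesssim\frac{\varepsilon H(1+L^*)}{\mu_{\min}}\log(CH)\log^2H.$$
This matches Theorem 3(a) up to logarithms, without knowledge of $L^*$. The heavy-tail term matches part (b). For fixed $C$ and $\mu_{\min}$, the bounded-reward loss is $\widetilde O(\varepsilon H^{3/2})$, which matches part (c). On the MDPs of Theorem 2, the tolerable corruption rate rises from at most $4^{-j}/H$ to $1/\mathrm{poly}(j,\log H)$.

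**Remark 1.** We have
$$(b/\mu_{\min})^n\le(b/\mu_{\min})^6(8CH^3)^{1+\log_b(1/\mu_{\min})}.$$
Hence the sample size (2) is polynomial for $b=2$ and fixed $\mu_{\min}$. Taking $b=\max\{2,1/\mu_{\min}\}$ makes it polynomial in all parameters, at the price of a factor $O(\mu_{\min}^{-2})$ in the loss.

Theorem 4 is proved in Appendix D.

## 5. Conclusion and Future Work

We determined, up to logarithms, the loss caused by Huber contamination of an entire trajectory. We also gave an efficient algorithm with a horizon-free corruption threshold. Several questions remain. Algorithm 2 uses exhaustive search, and we do not know whether its guarantee is attainable in polynomial time. We have not optimized the sample sizes. Finally, the adversary in Theorem 3(c) looks one step ahead, so the exponent $3/2$ might improve against adversaries who see only the past. The adversaries in parts (a) and (b) are memoryless.

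## Appendix A. Useful Facts and Results

We use three standard facts [13, 14].

- **Kac's formula.** The mean return time to $s$ is $1/\pi(s)$.
- **Maximal inequality.** For nonnegative i.i.d. $Z_i$, we have $\mathbb P\big(\sup_n n^{-1}\sum_{i\le n}Z_i>z\big)\le\mathbb EZ_1/z$.
- **Mixing.** After $j\bar\tau$ steps, the chain is within total variation distance $2^{-j}$ of $\pi$ from any start.

Write $\widehat{\mathbb E}$ for an average over the available times.

**Lemma 2.** *Consider $M$ bounded functions of $n$ consecutive tuples $(s_t,a_t,r_t,B_t)$. Put $\tau=n+\bar\tau\lceil\log_2(4T/\delta)\rceil$ and $\kappa_0=\tau\log(8MT/\delta)/T$, and suppose $T\ge4\tau$. With probability at least $1-\delta/2$, each of these functions $G$ satisfies*
$$|\widehat{\mathbb E}G-\mathbb EG|\lesssim\sqrt{\kappa_0\,\mathbb EG^2}+\kappa_0\|G\|_\infty.$$
*In particular, $\widehat{\mathbb E}G\lesssim\mathbb EG+\kappa_0\|G\|_\infty$ if $G\ge0$.*

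*Proof.* Partition the windows by starting time modulo $\tau$. Each class has at least $T/(4\tau)$ windows. Given the earlier windows in its class, a window is within total variation distance $\delta/(4T)$ of its stationary law. We can therefore couple each class to an i.i.d. sequence, with total failure probability at most $\delta/4$. Apply Bernstein's inequality at level $\delta/(4MT)$ to each function in each class, and average over the classes. ∎

## Appendix B. Proof of Theorem 1

**Proof of Lemma 1.** By stationarity, $\mathcal Df$ has $\lambda$-mean zero for every $f$. Its positive and negative parts therefore have equal means. The inequality $V^*\ge R+\gamma PV^*$ gives
$$\mathcal DV^*\le(1-\gamma)PV^*-R\le2,$$
so $V^*\in\mathcal V$.

Jensen's inequality gives $\mathcal D|V-v|\ge-|\mathcal DV|$. The negative part of $\mathcal D|V-v|$ thus has mean at most $4$, which proves (a). For (b), take $v=V(s)$ and keep only the term $x=(s,a)$. By stationarity, the left side of (c) equals $-2\mathbb E[V(s_t)\mathcal DV(x_t)]\le8H$. ∎

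In the rest of this appendix, $\lambda$ without an argument means $\lambda_{\min}$. Put
$$\Delta=\frac{\varepsilon\log(1/\varepsilon)}{\lambda^2}+\frac{\sqrt{\kappa H}}\lambda,\qquad H_0=\min\{H,1/\lambda\}.$$
The left side of Theorem 1 is always at most $4H$, so we may assume that $\Delta$ is below a small universal constant. Then $\varepsilon\le\lambda^2\Delta\le\lambda/8$.

We apply Lemma 2 to $O(|\mathcal S||\mathcal A|5^{|\mathcal S|})$ functions, specified below, on windows of length $2N$. Its condition on $T$ holds because $\Delta$ is small, and $\kappa_0\lesssim\kappa$. We work on its event.

**Step 1: True visits are corroborated.** Let $p^\pm(s)=\mathbb E[\chi_t^\pm\mid s_t=s]$. Given $s_t=s$, let $T_j$ be the time until the $j$-th return. Its increments are i.i.d. with mean at most $1/\lambda$.

If $[t,t+n)$ contains exactly $j$ visits, then $T_j\ge n$. So $\chi_t^+<1$ implies $\sup_jT_j/j>2/\lambda$. The maximal inequality gives $p^+(s)\ge1/2$. The same argument for the reversed chain gives $p^-(s)\ge1/2$.

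Define
$$\beta_t^\pm=\min\Big\{1,\frac4\lambda\max_{n\le N}\frac1n\sum_{0\le j<n}B_{t\pm j}\Big\}.$$
If $B_t=0$, then $|\tilde\chi_t^\pm-\chi_t^\pm|\le\beta_t^\pm$. If $B_t=1$, then $\beta_t^\pm=1$. Integrating the maximal inequality gives
$$\mathbb E\beta_t^\pm\le\frac{4\varepsilon}\lambda\Big(1+\log\frac\lambda{4\varepsilon}\Big)\le4\lambda\Delta. \tag{3}$$

Each summand in the numerator or denominator defining $\hat p(s)$ differs from its clean version by at most $B_t+\beta_t^+\mathbf 1\{s_t=s\}$. This has mean $O(\pi(s)\lambda\Delta)$. Lemma 2 now gives
$$|\hat p(s)-p^+(s)|\lesssim\lambda\Delta+\sqrt{\kappa/\lambda}\lesssim\Delta/H_0, \tag{4}$$
where we used $H_0\le1/\lambda$ and $H_0\le\sqrt{H/\lambda}$.

**Step 2: Corroborated states truly occur nearby.** By Chernoff's bound, an interval of length $N$ has more than $\lambda N/4$ corruptions with probability at most $e^{-\lambda N/24}$. Thus, with probability at least $1-\delta/4$, no such interval exists. We work on this event as well.

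Let $n_t^\pm$ be the first $n\ge1$ with $\sum_{0\le j<n}B_{t\pm j}\le\lambda n/4$, capped at $N$. A positive score requires more than $\lambda n_t^\pm/4$ sightings in that interval, so one of them is uncorrupted. Hence
$$\tilde\chi_t^\pm>0\quad\Longrightarrow\quad\tilde s_t=s_{t\pm j}\ \text{ for some }0\le j<n_t^\pm. \tag{5}$$

If $B_t=0$, then $n_t^\pm=1$. If $B_t=1$, consider the walk with increments $B_{t\pm j}-\lambda/4$. After its first step it is at $1-\lambda/4$. Its subsequent drift is at most $-\lambda/8$, and its first nonpositive value is at least $-\lambda/4$. Wald's identity gives $\mathbb E[n_t^\pm\mid B_t=1]\le1+8/\lambda$. Therefore
$$\mathbb E[B_tn_t^\pm]\le9\varepsilon/\lambda,\qquad\mathbb En_t^\pm\le3. \tag{6}$$

**Step 3: Accuracy of the transition estimate.** The set $\mathcal V$ is the unit ball of a norm on $\mathbb R^{\mathcal S}$. It contains a $1/2$-net in that norm with at most $5^{|\mathcal S|}$ points.

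Fix $V$ in the net and $x=(s,a)$, and put $f_s=|V-V(s)|$. Let $f$ be either the constant $1$ or the function $V-PV(x)$. By Lemma 1(b), both choices satisfy $|f|\le\min\{2H,f_s+4/\lambda\}$. Define
$$U_t=\mathbf 1\{x_t=x\}\,\chi_t^-\chi_{t+1}^+\,\frac{f(s_{t+1})}{p^+(s_{t+1})},$$
and let $\tilde U_t$ be the same expression on the observed records. The Markov property and Lemma 1(b) give
$$\mathbb EU_t=\lambda(x)p^-(s)Pf(x),\qquad|U_t|\le4H,\qquad\mathbb E|U_t|\lesssim\lambda(x)H_0.$$
By Lemma 2,
$$|\widehat{\mathbb E}U-\mathbb EU|\lesssim\lambda(x)\Delta,\qquad\widehat{\mathbb E}|U|\lesssim\lambda(x)H_0. \tag{7}$$

Let $I_t$ indicate that the true chain visits $s$ during $(t-n_t^-,t]$. Set
$$G'_t=2(\beta_t^-+\beta_{t+1}^+)\mathbf 1\{x_t=x\}|f(s_{t+1})|,$$
$$G''_t=2\big(B_tI_t+B_{t+1}\mathbf 1\{x_t=x\}\big)\Big(\frac4\lambda+f_s(s_{t+1})+\sum_{j=1}^{n_{t+1}^+-1}|V(s_{t+j+1})-V(s_{t+j})|\Big).$$
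If $B_t=B_{t+1}=0$, then $|\tilde U_t-U_t|\le G'_t$. Otherwise $|U_t|\le G'_t$, and (5) gives $|\tilde U_t|\le G''_t$. So, for every adversary,
$$|\tilde U_t-U_t|\le G_t:=\min\{8H,G'_t+G''_t\}.$$

We bound $\mathbb EG_t$ using the independence of $B$ and the true trajectory. By (3), $\mathbb EG'_t\lesssim\lambda(x)\Delta$.

For $G''_t$, condition on $B$ and let $\sigma$ be the first visit to $s$ after time $t-n_t^-$. Since $f_s(s_\sigma)=0$, telescoping and Lemma 1(a) give
$$\mathbb E[I_tf_s(s_{t+1})\mid B]=\sum_{j=t-n_t^-+1}^t\mathbb E\big[\mathbf 1\{\sigma\le j\}\mathcal Df_s(x_j)\mid B\big]\le4n_t^-.$$
Lemma 1(b) bounds the remaining increments, so
$$\mathbb E[G''_t\mid B]\le8B_t\Big(n_t^-+\frac{n_{t+1}^+}\lambda\Big)+\frac{8\lambda(x)}\lambda B_{t+1}(n_{t+1}^++1).$$
The variables $B_t$ and $n_{t+1}^+$ are independent. By (6),
$$\mathbb EG''_t\lesssim\varepsilon/\lambda+\lambda(x)\varepsilon/\lambda^2\lesssim\lambda(x)\Delta.$$
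Applying Lemma 2 to $G_t$ gives $\widehat{\mathbb E}|\tilde U-U|\lesssim\lambda(x)\Delta$.

By (4) and (7), replacing $p^+$ with $\hat p$ in $\tilde U$ changes its average by a further $O(\lambda(x)\Delta)$. For $f=1$, we conclude that the normalizing factor of $\hat P(\cdot|x)$ is at least $\lambda(x)/4$. For $f=V-PV(x)$, we then obtain $|(\hat P-P)V(x)|\lesssim\Delta$.

The map $\hat P-P$ is linear, so its supremum over $\mathcal V$ is at most twice its maximum over the net. Hence
$$\sup_{V\in\mathcal V}\|(\hat P-P)V\|_\infty\le c_1\Delta \tag{8}$$
for a universal constant $c_1$.

**Step 4: Rewards.** The variable $\mathbf 1\{x_t=x\}([r_t]_\Lambda-R(x))$ has mean at most $\lambda(x)/\Lambda$ in absolute value, and second moment at most $4\lambda(x)$. Corruption changes its average by at most $4\Lambda\widehat{\mathbb E}B\lesssim\Lambda(\varepsilon+\kappa)$. The observed frequency of $x$ is at least $\lambda(x)/2$. Lemma 2 gives
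$$\|\hat R-R\|_\infty\lesssim\frac1\Lambda+\frac{\Lambda(\varepsilon+\kappa)}\lambda+\sqrt{\frac\kappa\lambda}\lesssim\sqrt{\frac\varepsilon\lambda}+\Delta.$$
For bounded rewards and $\Lambda=1$, the clipping bias $1/\Lambda$ is absent and the error is $O(\Delta)$.

**Step 5: Values and policy.** Let $\hat V=\max_a\hat Q(\cdot,a)$ and
$$\varrho=\max\Big\{1,\tfrac14\sum_x\lambda(x)|\mathcal D\hat V(x)|\Big\}.$$
Then $\hat V/\varrho\in\mathcal V$. Optimality in the estimated MDP gives $\hat P\hat V-\hat V\le2$, so (8) gives $\mathcal D\hat V\le2+c_1\Delta\varrho$. Since $\mathcal D\hat V$ has mean zero, $\varrho\le1+c_1\Delta\varrho/2$. Thus $\varrho\le2$, and
$$\|\hat Q-R-\gamma P\hat V\|_\infty\le\|\hat R-R\|_\infty+2c_1\Delta.$$
The left side is the residual of $\hat Q$ for both the true optimality operator and the true evaluation operator of $\hat\nu$. Both are $\gamma$-contractions. So $\|\hat Q-Q^*\|_\infty$ and $\|\hat Q-Q^{\hat\nu}\|_\infty$ are at most $H$ times this residual, which proves the theorem. ∎

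## Appendix C. Proofs of Theorems 2 and 3

Each construction has two MDPs, indexed by $\theta\in\{+1,-1\}$, whose observed data have the same law. It then suffices to show that every policy incurs the stated loss in at least one of them.

**Proof of Theorem 2.** The states are levels $0,\dots,j$ and a trap. The actions are $+1,-1$, *up* and *down*.

- Below level $j$, *up* advances one level and the other actions return to $0$.
- At level $j$, actions $\pm1$ give reward $1$. Action $\theta$ stays. Action $-\theta$ enters the trap with probability $1/H$ and otherwise stays. The other actions return to $0$.
- The trap moves to $0$ with probability $1/H$ and otherwise stays.

All other rewards are zero. The balance equations give
$$\pi(i)=4^{-i}\pi(0)\ \ (i<j),\qquad\pi(j)=\frac{4^{-j}\pi(0)}{1/2+1/(4H)},\qquad\pi(\text{trap})=\frac{\pi(j)}4.$$
Thus $\pi(0)\ge1/2$, $\pi(j)\le2\cdot4^{-j}$ and $\lambda_{\min}\ge4^{-j}/20$. Since $V^*(i)=\gamma^{j-i}H$, values of levels differ by at most $j$. Moves into and out of the trap have probability $1/H$, so $L^*\le j$.

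Every policy has $V^\nu(\text{trap})\le V^\nu(j)/2$. If it plays $-\theta$ at level $j$, then $V^\nu(j)\le H/(1+\gamma/2)\le4H/5$. If it plays *up* or *down* there, its value is zero. Rewards occur only at level $j$, so in both cases $V^\nu\le\frac45V^*$ everywhere. Its loss is at least $\pi(0)\gamma^jH/5\ge H/40$.

In model (i), the tuple laws $P_+,P_-$ have total variation distance $\pi(j)/(2H)\le\varepsilon$. The measure $(1-\varepsilon)\max(P_+,P_-)$ then has mass at most one. Any probability measure dominating it is an $\varepsilon$-contamination of both laws.

In model (ii), the adversary changes $-\theta$ to $\theta$ with probability $1/2$ just before an entry into the trap. It also changes $\theta$ to $-\theta$ at level $j$ with probability $1/(2H)$. Given the states, the two labels are now equally likely. The expected fraction altered is $\pi(j)/(4H)\le\varepsilon$. ∎

**Proof of Theorem 3(a).** Use states $0,1$ and actions $+1,-1$, *risky* and *idle*. Their behavior probabilities are $\mu_0,\mu_0,m,m$, where $m=1/2-\mu_0\ge1/4$. Actions $\pm1$ give reward $1$ at state $1$, and all other rewards vanish. Put
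$$q_0=L/H,\qquad q=\min\{1/H,\ \varepsilon mq_0/\mu_0\}.$$
From state $1$, the probability of moving to $0$ is $q$ under $-\theta$, $q_0$ under *risky*, and zero otherwise. From state $0$, every action moves to $1$ with probability $1/H$.

All switching probabilities are at most $L/H$, so $L^*\le L$. The behavior chain leaves state $1$ with probability between $L/(4H)$ and $L/(2H)$. This gives $\lambda_{\min}\ge\mu_0/(5L)$.

The adversary acts with overall probability $\varepsilon_0=q\mu_0/(mq_0)\le\varepsilon$. At state $1$, it relabels *risky* as $\theta$ and *idle* as $-\theta$, and reports reward $1$. Given state $1$, each label $\pm1$ then has probability $\mu_0+\varepsilon_0m$. Each occurs together with a move to $0$ with probability $\mu_0q$. So the observed law does not depend on $\theta$.

Every policy has $V^\nu(0)=\frac\gamma{1+\gamma}V^\nu(1)$, and $V^*(1)=H$. A policy that does not play $\theta$ at state $1$ has $V^\nu(1)\le H/(1+qH/4)$. Its loss is at least $qH^2/15$. ∎

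**Proof of Theorem 3(b).** Use one state, actions $\pm1$ with probability $\mu_0$ each, and an idle action. Let $z=\min\{1,\varepsilon/(4\mu_0)\}$. Action $\theta$ pays $z^{-1/2}$ with probability $z$, and all other rewards are zero.

Using corrupted idle records, the adversary adds mass $\mu_0z$ to each of the action-reward pairs $(-\theta,z^{-1/2})$ and $(\theta,0)$. This is possible because $2\mu_0z\le\varepsilon(1-2\mu_0)$. The observed law is then symmetric in the two actions. Any action other than $\theta$ loses $H\sqrt z$. ∎

**Proof of Theorem 3(c).** By lowering the corruption rate if necessary, assume $\varepsilon\le1/(80\sqrt H)$. Use the cycle with $N=\lceil4\sqrt H\rceil$ states, so that $\varepsilon N\le1/16$. Let $\omega$ be the angle between adjacent states, and let the reward at $s$ be $\cos(\omega s)$.

The actions $a=\pm1$ are sampled uniformly. The state stays put with probability $1/2$ and moves by $\pm1$ with probability $(1\pm\theta a\varepsilon)/4$. Under both hypotheses, the behavior chain is the lazy symmetric walk $P_0$.

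Given its increments $\xi_t$, the actions are independent with means $\theta\varepsilon\xi_t$. At a corrupted time, the adversary reports a random sign with mean $-(1-\varepsilon)\theta\xi_t$. The observed actions are then independent fair signs under both hypotheses.

*Concentrability.* Consider a stationary policy with mean action $\bar a(s)$. Its kernel $P_1$ satisfies
$$(P_1-P_0)f(s)=\tfrac14\theta\varepsilon\bar a(s)\big(f(s+1)-f(s-1)\big). \tag{9}$$
Couple two lazy walks by moving one of them at each step until they meet. From distance $2$, their mean meeting time is $2(N-2)$. Hence
$$\sum_{j\ge0}\|P_0^j(0,\cdot)-P_0^j(2,\cdot)\|_1\le4N.$$
For $m_t=\pi P_1^t$, we have $m_t-\pi=\sum_{i<t}m_i(P_1-P_0)P_0^{t-1-i}$. By (9) and translation invariance,
$$\|m_t-\pi\|_\infty\le\varepsilon N\max_{i<t}\|m_i\|_\infty.$$
Induction gives $m_t\le2\pi$ and $\|m_t-\pi\|_1\le2\varepsilon N$. In particular, $C=2$ is valid.

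*Loss.* The value function of $P_0$ is $A_0\cos(\omega s)$, where
$$A_0=\Big(1-\gamma\frac{1+\cos\omega}2\Big)^{-1}\ge H/2.$$
Let $d$ be the normalized discounted occupancy of $\nu$, started from $\pi$. The Bellman equations and (9) give
$$\pi V^\nu=-\theta\,\Gamma\sum_sd(s)\nu(s)\sin(\omega s),\qquad\Gamma=\tfrac12\gamma\varepsilon HA_0\sin\omega\gtrsim\varepsilon H^{3/2}.$$
Thus $\pi V^\nu/\Gamma$ is within $2\varepsilon N\le1/8$ of $\theta z(\nu)$, where $z(\nu)=-N^{-1}\sum_s\nu(s)\sin(\omega s)$.

For either $\theta$, some policy has $\theta z\ge N^{-1}\sum_s\sin^2(\omega s)=1/2$. Every policy has $\theta z\le0$ for one value of $\theta$, and there its loss is at least $\Gamma/4$. ∎

## Appendix D. Proof of Theorem 4

The loss is always at most $2H$, so we may assume $\eta\le1/2$.

**Step 1: Bounding the balance statistic.**

**Lemma 3.** *On every window, $|\Psi|\le\Xi$. Changing one record changes each of $\Xi_0$ and $\Xi$ by a factor of at most $K$.*

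*Proof.* Suppose that all but at most $j$ of $z_0,\dots,z_{3h}$ lie in an interval $I\subseteq[-H,H]$ of length $\omega$. We claim that
$$\operatorname{dist}(F(z),I)\le b^{j+1}(1+\omega). \tag{10}$$
If $j\ge h$, this follows from $b^h\ge2H$. Otherwise the median $\bar z$ lies in $I$. If the rule stops at index $i$, then $\operatorname{dist}(F(z),I)\le b^i$, which suffices when $i\le j+1$.

When $i>j+1$, one of the rejected indices $i-1,\dots,i-j-1$ has its value in $I$. Its rejection implies $b^{i-j-1}<\omega$. This proves (10).

Apply (10) to $F_0$ and $F_1$, using a sequence that attains the minimum defining $\Omega$. We obtain $|F_1-F_0|\le3b\Omega$. Consequently,
$$|\gamma\Phi_1-\Phi_0|\le3b\Omega+1+4k,\qquad(1-\gamma)|\Phi_0|\le1+2k,$$
which gives $|\Psi|\le\Xi$.

A record with negative index changes $w+1$ by a factor of at most $2b/\mu_{\min}$. Any other record changes one factor $\rho_j+1/(k+1)$ by a ratio of at most $(k+2)/\mu_{\min}$, and changes $\Omega$ by a ratio of at most $b$. ∎

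**Step 2: From corrupted averages to clean means.** Put $\Psi_r=wu(s_0)\rho\,[r_0]_\Lambda$.

**Lemma 4.** *With probability at least $1-\delta$, simultaneously for all policies, tilts and tests,*
$$|\widetilde{\mathbb E}G-\mathbb EG|\le\eta\,\mathbb E\bar G \tag{11}$$
*for each of the pairs $(G,\bar G)=(\Psi,\Xi)$, $(\Xi,\Xi)$, $(\Xi_0,\Xi_0)$ and $(\Psi_r/\Lambda,\Xi_0)$.*

*Proof.* For fixed $\nu$ and $V$, both one-sided inequalities in (11) are affine separately in each $v_j$, in $u$ and in $g$. It therefore suffices to prove them at the vertices of the corresponding boxes. This leaves $M$ cases, with $\log M\lesssim|\mathcal S||\mathcal A|\log(3CH)$.

In each case, $|G|\le\bar G\lesssim(b/\mu_{\min})^n$ and $\mathbb E\bar G\ge1$. Let $j$ be the number of corrupted times in a window. By Lemma 3, the observed and clean values of $G$ differ by at most
$$G^\dagger=2\cdot\mathbf 1\{j>0\}\min\{K^j\bar G,\|\bar G\|_\infty\},$$
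where $\bar G$ is evaluated on the clean window. Since $j$ is binomial and independent of that window,
$$\mathbb EG^\dagger\le2\big((1+K\varepsilon)^n-1\big)\mathbb E\bar G\le4nK\varepsilon\,\mathbb E\bar G=\tfrac23\eta\,\mathbb E\bar G.$$
By (2) and Lemma 2, the averages of the clean $G$ and of $G^\dagger$ are each within $\eta/6$ of their means, in all $M$ cases. Adding the three errors proves (11). ∎

We work on this event. In particular, the observed averages of $\Xi$ and $\Xi_0$ lie between $1/2$ and $3/2$ times their clean means.

**Step 3: A tilt can reproduce any policy.** Let $P^\nu$ and $R^\nu$ be the kernel and mean reward under $\nu$. Its normalized discounted occupancy satisfies
$$d^\nu=(1-\gamma)\pi+\gamma d^\nu P^\nu.$$
For any tilt, define $m(s)=\mathbb E[wu(s_0)\mathbf 1\{s_0=s\}]$.

**Lemma 5.** *For every $\nu$, some tilt has $m=d^\nu$ and $\mathbb Ew\le4$.*

*Proof.* Put
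$$\bar d=\max\{d^\nu,\pi\},\qquad D(s,a)=\max\big\{d^\nu(s)\mathbf 1\{a=\nu(s)\},\ \lambda(s,a)\big\}.$$
The measure $D$ has mass at most $2$, and $D(s,a)\le\bar d(s)$. Its next-state measure dominates both $d^\nu P^\nu$ and $\pi$. It therefore dominates their mixture $d^\nu$, and hence $\bar d$.

Let $m_j(s)=\mathbb E\big[\prod_{i<j}v_i(x_i)\mathbf 1\{s_j=s\}\big]$, so that $m_{-\ell}=\pi\ge\bar d/C$. Choose successively
$$v_j(s,a)=\operatorname{clip}_{[1/2,\ b/\mu_{\min}]}\frac{D(s,a)}{m_j(s)\mu(a|s)}.$$
If $m_j\ge\alpha\bar d$, then
$$\min\{1,b\alpha\}D(s,a)\ \le\ m_j(s)\mu(a|s)v_j(s,a)\ \le\ D(s,a)+\tfrac12m_j(s)\mu(a|s).$$
Applying the transition kernel gives
$$m_{j+1}\ge\min\{1,b\alpha\}\bar d,\qquad\|m_{j+1}\|_1\le2+\tfrac12\|m_j\|_1.$$
After $\ell$ steps, $m_0\ge\bar d$ and $\mathbb Ew=\|m_0\|_1\le4$. Take $u=d^\nu/m_0$. ∎

**Step 4: No policy is overvalued.** For a test, let $f(s)$ be the mean of $\Phi_0$ when the chain starts at $s$ and follows $\nu$. Importance weighting and the Markov property give
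$$\mathbb E\Psi=m(\gamma P^\nu-I)f+(1-\gamma)\pi f. \tag{12}$$
For the tilt of Lemma 5, this vanishes for every test. Moreover, $\mathbb E\Xi_0\le5e<14$. By Lemma 4, this tilt is admissible.

Every admissible tilt has $\|m\|_1\le\mathbb E\Xi_0\le42$. Clipping changes a mean reward by at most $1/\Lambda$. Therefore
$$|\widetilde{\mathbb E}\Psi_r-mR^\nu|\le42(\eta\Lambda+1/\Lambda)=84\sqrt\eta=:e_r. \tag{13}$$
For bounded rewards and $\Lambda=1$, the same holds with $e_r=42\eta$. Using the tilt of Lemma 5 in (13), we obtain
$$\hat J(\nu)\le\pi V^\nu/H+e_r\qquad\text{for every }\nu. \tag{14}$$

**Step 5: An optimal policy is not undervalued.** Let $\nu$ be optimal, and fix any tilt admissible for it. Let $V$ be $V^*$ rounded toward zero.

Under $\nu$, the drift of $V^*$ is $(1-\gamma)P^\nu V^*-R^\nu$, which has absolute value at most $2$. The rule $F$ stops by time $3h$. Optional stopping gives
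$$\big|\mathbb E^\nu[F_0\mid s_0=s]-V^*(s)\big|\le6h+1\le2k.$$
So $g(s)=V^*(s)-\mathbb E^\nu[F_0\mid s_0=s]$ defines a valid test with $f=V^*$. For this test, (12) becomes $\mathbb E\Psi=\pi V^*/H-mR^\nu$. Admissibility and Lemma 4 yield
$$|\pi V^*/H-mR^\nu|\le4\eta\,\mathbb E\Xi. \tag{15}$$

It remains to bound $\mathbb E\Xi$. Put $Z_j=|V^*(s_{j+1})-V^*(s_j)|$. Then $\Omega\le3+\sum_{j=0}^{k-1}Z_j$.

Under the weight $\Xi_0$, the trajectory from time $0$ has the true transitions. Its actions follow the stationary policy proportional to
$$\mathbf 1\{a=\nu(s)\}+\mu(a|s)/(k+1).$$
The total weight is at most $42$, so $\mathbb E[\Xi_0Z_j]\le42L^*$.

The weighted law of $s_0$ is also at most $2e(b/\mu_{\min})^\ell\pi$. By concentrability, the weighted law of $x_j$ is at most $2eC'\lambda$. Cauchy–Schwarz and Lemma 1(c) give
$$\mathbb E[\Xi_0Z_j]\le\sqrt{42\cdot2eC'\cdot8H}.$$
Combining the two bounds,
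$$\mathbb E\Xi\lesssim bk\Big(1+\min\{L^*,\sqrt{C'H}\}\Big).$$

This holds for every admissible tilt. By (13) and (15),
$$\hat J(\nu)\ge\pi V^*/H-e_r-O\Big(\eta bk\big(1+\min\{L^*,\sqrt{C'H}\}\big)\Big).$$
Finally, $\hat J(\hat\nu)\ge\hat J(\nu)$. Applying (14) to $\hat\nu$ and multiplying by $H$ proves the theorem. ∎
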